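\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\ao}{a^{(1)}}

\begin{document}

\title{Tight Rates for Unlearning Implicit Bias\\ With and Without the Rooney Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell$-th order Rooney Rule reserves $\ell$ of the $k$ places on a shortlist for an underrepresented group, which makes up a fraction $\rho$ of the $n$ candidates. Celis, Hays, Mehrotra, and Vishnoi modeled how a panel's implicit bias evolves over repeated selections. They proved that it declines at rate $\Omega(\rho/(k-\ell+1))$ under the rule and, for uniform utilities and large $n$, at rate $O(\ln n/(n(1-\rho)))$ without it.

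We show that neither bound is tight and determine the true rates. Under the rule, the optimal distribution-free rate is $\min\{\rho,\ell/k\}$. Without it, for uniform utilities and $k\le n(1-\rho)$, reducing the expected bias to $\eps$ takes $\Theta\big(\rho^{-1}((n(1-\rho)/k)^{b+1}+1/\eps)\big)$ iterations, where $b>1$ is a parameter of the panel's belief. The delay is therefore more than quadratic in $n$. This is one case of a formula that is tight for all $n,k,\ell,\rho$ and all small $\eps$. We also find the exact limiting learning curve of the unconstrained panel, and we characterize the utility distributions for which its learning time stays bounded as the pool grows.
\end{abstract}

\tableofcontents

\section{Introduction}

A panel that undervalues a group of candidates rarely shortlists them, and so rarely finds out that it was wrong. The Rooney Rule interrupts this cycle by guaranteeing the group a place on every shortlist. Its $\ell$-th order version guarantees $\ell$ places. Kleinberg and Raghavan~\cite{KR} analyzed the rule in a single selection, representing implicit bias by a factor $\beta\in[0,1]$ that multiplies the perceived utility of each underrepresented candidate.

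Celis, Hays, Mehrotra, and Vishnoi~\cite{CHMV} made this model dynamic. In iteration $t$ the factor $\beta^{(t)}$ has distribution $\Beta(a^{(t)},b)$, and $a^{(t)}$ grows whenever the shortlist outperforms the panel's estimate. Suppose that $k$ of $n$ candidates are shortlisted and that a fraction $\rho$ of the candidates are underrepresented. Their main result~\cite[Theorems 3.1 and 3.2]{CHMV} is the pair of bounds
\begin{align}
\ell\ge1:&\qquad \E[\beta^{(t)}]\ge\Big(1-\frac{1-\E[\beta^{(1)}]}{1+C_1t\rho/(k-\ell+1)}\Big)\big(1-e^{-t\rho/16}\big),\label{eq:old1}\\
\ell=0:&\qquad \E[\beta^{(t)}]\le \E[\beta^{(1)}]+C_2\,\frac{t\ln n}{n(1-\rho)}.\label{eq:old2}
\end{align}
The first holds for every continuous and bounded utility distribution. The second holds for uniform utilities once $n$ is large in terms of $t$, $k$, and $\rho$.

These bounds show that the rule helps. Since each is one-sided, they do not determine how much it helps, what an additional reserved place is worth, or when an unconstrained panel finally learns. We answer these questions in the same model.

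\subsection{Our contributions}

We replace the rate $\rho/(k-\ell+1)$ in~\eqref{eq:old1} by $\min\{\rho,\ell/k\}$, remove the factor $1-e^{-t\rho/16}$, and prove that no distribution-free bound can do better than this by more than a constant factor (Theorem~\ref{thm:rule}). When places are reserved proportionally ($\ell=\rho k$) and $\rho\le1/2$, the rate improves by a factor of at least $k/2$.

For uniform utilities, and for a broad class of bounded distributions, we determine the learning time up to constants in all parameters at once (Theorem~\ref{thm:regular}). In particular, the term $\ln n/(n(1-\rho))$ in~\eqref{eq:old2} becomes $\rho\,(k/(n(1-\rho)))^{b+1}$. The new bound needs no relation between $n$ and $t$, and it comes with a matching lower bound. On the correct time scale, the bias of the unconstrained panel converges to an explicit curve that reaches zero in finite time (Theorem~\ref{thm:curve}).

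For an arbitrary utility distribution, we express the expected learning time, up to constants, through a statistic of a single selection (Theorem~\ref{thm:general}). We deduce that the unconstrained panel learns in time bounded in $n$ exactly when utilities have a dominatedly varying tail, as power laws do (Theorem~\ref{thm:tails}).

\subsection{Related work}

\paragraph{Implicit bias in one selection.}
Following~\cite{KR}, representation constraints have been studied for rankings~\cite{CMV}, for intersecting groups~\cite{MPV}, and under group-dependent noise~\cite{EGGL}. These works keep the bias fixed and measure the utility of the outcome.

\paragraph{Learning over repeated selections.}
The closest work is~\cite{CHMV}, and we know of no later improvement of~\eqref{eq:old1} or~\eqref{eq:old2}. Besides the model, we borrow three of its devices: treating group labels as a random assignment to ranks, controlling large updates by an inverse moment of the beta distribution, and counting the majority candidates near the top of the support. Komiyama and Noda~\cite{KN} study the Rooney Rule in a contextual bandit model, where unprejudiced firms may underestimate a group indefinitely for lack of data. Their regret bounds concern a different process and are not comparable with ours.

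\paragraph{Drift analysis.}
Integrating the reciprocal of the drift to estimate a hitting time is the idea behind variable drift theorems; see the survey~\cite{Len}. Obtaining tail bounds from exponential supermartingales is also standard~\cite{Haj,LW}, and Theorem~\ref{thm:curve} is a fluid limit in the spirit of~\cite{Kur}. We prove the versions that we use.

\subsection*{Notation}
We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The constant $C$ depends only on $\ao$ and $b$ and, in statements about regular distributions, on the constants $\alpha,\kappa$ in~\eqref{eq:regular}. It never depends on $n,k,\ell,\rho,t$, or $\eps$. The beta function is $B(\cdot,\cdot)$, and $\E[Z;\cE]$ means $\E[Z\one_{\cE}]$.

\section{Model}

We work in the model of~\cite{CHMV}, except that we also allow unbounded utilities.

\subsection{Candidate selection and the Rooney Rule}
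Each iteration has $n_X=\rho n\ge1$ underrepresented candidates ($X$-candidates) and $n_Y=(1-\rho)n\ge1$ others ($Y$-candidates). Their \emph{latent utilities} are fresh independent samples from an atomless distribution $\cP$ on $(0,\infty)$. Given $\beta$, the \emph{observed utility} is $\beta$ times the latent utility for an $X$-candidate, and is the latent utility itself for a $Y$-candidate.

Fix $1\le k\le n$ and $0\le\ell\le\min\{k,n_X\}$. Among the sets of $k$ candidates that contain at least $\ell$ $X$-candidates, the panel shortlists one of largest total observed utility. The case $\ell=0$ is the unconstrained panel. We write $U$ and $\widetilde U$ for the total latent and observed utility of the shortlist, and $U_X$ for the part of $U$ contributed by $X$-candidates.

\subsection{Implicit bias update model}
Fix $\ao,b>1$. In iteration $t$, independently of the current utilities, the panel draws $\beta^{(t)}\sim\Beta(a^{(t)},b)$. It then selects its shortlist and sets
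\[
a^{(t+1)}=a^{(t)}\cdot U^{(t)}/\widetilde U^{(t)}.
\]
Since $U\ge\widetilde U$, the sequence $a^{(t)}$ is nondecreasing.

\subsection{Measures of learning}
The \emph{residual bias} after $t\ge0$ iterations and the \emph{learning time} are
\[
\Delta_t:=1-\E[\beta^{(t+1)}],\qquad T(\eps):=\min\{t\ge0:\Delta_t\le\eps\}.
\]
Thus $\Delta_0=b/(\ao+b)$. To follow an individual panel, define
\[
\tau(A):=\min\{t\ge0:a^{(t+1)}\ge A\},\qquad A_\eps:=b/\eps-b.
\]
After $\tau(A_\eps)$ iterations, the conditional mean of $1-\beta$ is at most $\eps$ forever.

Finally, consider one selection with $\beta=1-u$ for a fixed $u\in[0,1)$. The \emph{share} of the $X$-candidates is $q(u):=U_X/U$, and its mean is $Q(u):=\E[q(u)]$.

\section{Theoretical results}

We begin with the guarantee that the rule provides when nothing is known about $\cP$.

\begin{theorem}[\textbf{Optimal distribution-free rate with the Rooney Rule}]\label{thm:rule}
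Let $\ell\ge1$ and $r:=\min\{\rho,\ell/k\}$.
\begin{enumerate}
\item[(a)] For every $\cP$ and every $t\ge0$,
\[
\Delta_t\le\frac{\Delta_0}{1+\frac12\Delta_0(1-\Delta_0)\,rt}.
\]
\item[(b)] For all $n,k,\ell,\rho$ with $\ell<k$ and $n_Y\ge k-\ell$, and every $t\ge0$, there is a distribution $\cP$ with a density on $(0,1)$ for which $\Delta_t\gtrsim1/(1+rt)$.
\end{enumerate}
\end{theorem}

\noindent
Since $\ell(k-\ell+1)\ge k$, we always have $r\ge\rho/(k-\ell+1)$. The constant $C_1$ obtained in~\cite{CHMV} is less than $\Delta_0(1-\Delta_0)/4$, so from the second iteration on, part (a) implies~\eqref{eq:old1} including its constant. The cases omitted from (b) are degenerate. If $\ell=k$, no $Y$-candidate is ever selected, and if $n_Y<k-\ell$, one can raise $\ell$ to $k-n_Y$ without changing the process.

A remark in~\cite[Section 4.1]{CHMV} suggests that the rate might improve to roughly $\ell\rho/(k-\ell+1)$. For $\ell\le k/2$ this quantity is at most $2r$, so (a) confirms the suggestion in that range. Part (b) shows that it fails for $\ell=k-1$ and large $k$.

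Our next result treats a given distribution, with or without the rule. Rescaling utilities does not affect the process, so a bounded $\cP$ may be assumed to have upper endpoint $1$. For $\alpha>0$, we call such a $\cP$ \emph{$\alpha$-regular} if there is a $\kappa\ge1$ with
\begin{equation}\label{eq:regular}
y^\alpha/\kappa\le\Pr_{X\sim\cP}[X>1-y]\le\kappa y^\alpha\qquad\text{for all }y\in[0,1].
\end{equation}
A bounded distribution whose density is continuous and positive at the upper endpoint is $1$-regular. This covers the uniform distribution and the truncated normal, exponential, and power-law distributions.

\begin{theorem}[\textbf{Tight learning time with and without the Rooney Rule}]\label{thm:regular}
Let $\cP$ be $\alpha$-regular and put $w:=\min\{1,k/n_Y\}^{1/\alpha}$. For all $n,k,\rho$, all $\ell\ge0$, all $t\ge0$, and all $0<\eps\le\Delta_0/4$,
\begin{align}
\E[\beta^{(t+1)}]-\E[\beta^{(1)}]&\asymp\min\Big\{1,\;t\Big(\frac{\ell}{k}+\rho w^{b+1}\Big)\Big\},\label{eq:early}\\
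T(\eps)&\asymp\int_1^{1/\eps}\frac{dx}{\ell/k+\rho\min\{1,wx\}^{b+1}}.\label{eq:time}
\end{align}
In particular, if $\ell=0$, then $T(\eps)\asymp\rho^{-1}\big(w^{-(b+1)}+1/\eps\big)$.
\end{theorem}

\noindent
For uniform utilities and fixed $k$ and $\rho$, the unconstrained panel therefore makes only $o(1)$ progress in $o(n^{b+1})$ iterations. The following theorem describes what happens on the time scale $n^{b+1}$. Define
\[
\Psi(a):=\int_{\ao}^{a}\frac{B(x,b)}{x}\,dx,\qquad s^\star:=\lim_{a\to\infty}\Psi(a).
\]
The limit is finite because $B(x,b)\sim\Gamma(b)x^{-b}$.

\begin{theorem}[\textbf{Limiting learning curve without the Rooney Rule}]\label{thm:curve}
Fix $\ao$, $b$, and an $\alpha$-regular $\cP$. Take any sequence of instances with $\ell=0$ and $k/n_Y\to0$, and let $\theta:=\big(\int_0^1u^bQ(u)\,du\big)^{-1}$. Then $\theta\asymp\rho^{-1}w^{-(b+1)}$, and for every $s>0$,
\[
\Delta_{\lfloor s\theta\rfloor}\longrightarrow
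\begin{cases}
b/(\Psi^{-1}(s)+b)&\text{if }s<s^\star,\\
0&\text{if }s\ge s^\star.
\end{cases}
\]
Consequently $T(\eps)\sim\Psi(A_\eps)\,\theta$ for each fixed $\eps\in(0,\Delta_0)$. For uniform utilities and $k=1$, we have $\theta\sim n_Y^{b+1}/(\rho\,\Gamma(b+1))$.
\end{theorem}

\noindent
The curve depends only on $\ao$ and $b$. The distribution and all other parameters enter through the time scale $\theta$.

\subsection{Qualitative predictions}
Take uniform utilities and $k\le n_Y$. By Theorem~\ref{thm:regular}, the time needed to reduce the bias to a quarter of its initial value is of order $\big(\ell/k+\rho(k/n_Y)^{b+1}\big)^{-1}$.

\paragraph{Effect of $n$.}
The rule shortens this time by a factor of order $1+\frac{\ell}{\rho k}(n_Y/k)^{b+1}$. For fixed $k,\ell,\rho$, this factor grows faster than $n^2$.

\paragraph{Effect of $\ell$.}
In a large pool, the initial rate is proportional to the number of reserved places. For sufficiently small $\eps$, however, \eqref{eq:time} is of order $1/((\ell/k+\rho)\eps)$. A rule with $\ell\le\rho k$ thus acts mainly by shortening the initial wait.

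\paragraph{Effect of $k$.}
A longer shortlist speeds up an unconstrained panel, in proportion to $k^{b+1}$. Under the rule it also dilutes the reserved places, and this effect dominates while $\ell/k$ is the larger term.

\paragraph{Effect of $\rho$.}
The term $\ell/k$ does not involve $\rho$. For regular utilities, the rule remains effective even for a very small group, provided that the group can fill the reserved places.

\subsection{Generalizations of our theoretical results}

\subsubsection{Generalizing to arbitrary distributions of utility}
For $x\ge1$, define
\begin{equation}\label{eq:g}
g(x):=(b+1)\int_0^1v^b\,Q(v/x)\,dv=(b+1)\,x^{b+1}\int_0^{1/x}u^bQ(u)\,du,
\qquad I(x):=\int_1^x\frac{dy}{g(y)}.
\end{equation}
Thus $g(x)$ is an average of the share of the $X$-candidates over biases of order $1/x$.

\begin{theorem}[\textbf{Learning time for every distribution}]\label{thm:general}
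For every $\cP$, all $n,k,\rho$, all $\ell\ge0$, and all $0<\eps\le\Delta_0/4$,
\[
\E[\tau(A_\eps)]\asymp I(1/\eps)\qquad\text{and}\qquad I(1/\eps)\lesssim T(\eps)\lesssim I(1/\eps)+\frac{\ln(1/\eps)}{g(1)}.
\]
Moreover, for each fixed instance, $t\Delta_t\to1/Q(0)$ as $t\to\infty$. If $\ell=0$, this limit is $1/\rho$.
\end{theorem}

\noindent
The last assertion gives the exact rate in~\cite[Lemma 8.6]{CHMV}, which states that $\Delta_t\to0$ for the unconstrained panel.

\subsubsection{When is learning fast without the rule?}
Let $\bar F(x):=\Pr_{X\sim\cP}[X>x]$ and $d:=\inf\{\bar F(2x)/\bar F(x):x\ge0,\ \bar F(x)>0\}$. The condition $d>0$ is known as dominated variation of the tail~\cite{BGT}. It holds for the power laws studied in~\cite{KR}. It fails for exponential, log-normal, and all bounded distributions.

\begin{theorem}[\textbf{A dichotomy for the unconstrained panel}]\label{thm:tails}
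Let $\ell=0$ and $0<\eps\le\Delta_0/4$.
\begin{enumerate}
\item[(a)] If $d>0$, then $\frac1{\rho\eps}\lesssim T(\eps)\lesssim\frac1{d\rho\eps}$ for all $n,k,\rho$.
\item[(b)] If $d=0$, then $\sup_nT(\eps)=\infty$ for every $k$ and every rational $\rho\in(0,1)$, where $n\ge k$ ranges over the integers for which $\rho n$ is an integer.
\end{enumerate}
\end{theorem}

\section{Overview of proof techniques}

\subsection{Proof sketch of Theorem~\ref{thm:rule}}
The proof of~\eqref{eq:old1} records progress only when the best candidate is underrepresented, and it counts only that candidate. We count all $X$-candidates among the true top $k$. If there are $H$ of them, the rule captures at least a fraction $\min\{1,\ell/H\}$ of their utility. Averaging over the group labels gives $Q(u)\ge r/2$ for every $u$ and every $\cP$, which leads to a quadratic recursion for $\Delta_t$. Two extreme distributions show that this is optimal. When utilities are nearly equal, the share is about $\ell/k$. When one candidate dwarfs the others, its mean is about $\rho$.

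\subsection{Proof sketch of Theorems~\ref{thm:regular} and~\ref{thm:curve}}
We first show that, for every instance, the parameter $a$ increases by $\Theta(g(a))$ in expectation in one iteration. This reduces the problem to estimating $Q$. For regular utilities, the best $k$ $Y$-candidates lie within about $w$ of the upper endpoint. An unconstrained panel is thus unlikely to select an $X$-candidate unless $1-\beta$ is of order $w$ or less. Initially this has probability of order $w^b$, and the resulting update has mean of order $\rho w$. The product is $\rho w^{b+1}$. The proof of~\eqref{eq:old2} uses that the update is small, but not that it is rare.

Because the updates that matter are small, many of them are needed, and hitting times are concentrated. This concentration lets us pass from hitting times to the residual bias, and it also yields the deterministic limit in Theorem~\ref{thm:curve}.

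\section{Limitations}
Our results concern a model, and we have not tested them on human panels. They inherit its assumptions of two groups, identically distributed utilities, and noiseless feedback. The exponent $b+1$ comes from the behavior of the beta density near $1$, and other families of beliefs may give other exponents. The implicit constants are not optimized and may deteriorate as $\ao\to1$. For distributions that are not regular, we determine $\E[\tau(A_\eps)]$ up to constants, but our two bounds on $T(\eps)$ can differ by a factor of order $\ln(1/\eps)$.

\section{Proofs of main theoretical results}

\subsection{Additional notation and basic facts}

In one selection, let $Z_1>\dots>Z_n$ be the latent utilities in decreasing order, and let $W:=Z_1+\dots+Z_k$. Let $\cE_i$ be the event that $Z_i$ belongs to an $X$-candidate, and let $H:=\sum_{i\le k}\one_{\cE_i}$. Since the utilities are i.i.d., the set of ranks of the $X$-candidates is a uniformly random $n_X$-subset of $\{1,\dots,n\}$, independent of $(Z_1,\dots,Z_n)$. Let $J(u)$ be the number of $X$-candidates among the $k$ largest observed utilities when $\beta=1-u$, so that $J(0)=H$. Ties have probability zero for each $u$, and we break them in favor of $Y$-candidates.

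\begin{fact}\label{fact:shortlist}
The shortlist consists of the best $j=\max\{\ell,J(u)\}$ $X$-candidates and the best $k-j$ $Y$-candidates. The function $Q$ is nonincreasing and is continuous at $0$. Moreover, $Q(0)\ge\rho$, with equality if $\ell=0$.
\end{fact}
\begin{proof}
Given the number $j$ of $X$-candidates, it is optimal to take the best candidates of each group. The resulting observed utility is concave in $j$ and is maximized at $J(u)$, which gives the first claim. The share increases with $j$, and $J$ is nonincreasing, so $Q$ is nonincreasing. Almost surely $J(u)=J(0)$ for all small $u$, so continuity follows by bounded convergence. Finally, $q(0)\ge\sum_{i\le k}(Z_i/W)\one_{\cE_i}$, with equality if $\ell=0$, and the right side has mean $\rho$.
\end{proof}

The two expressions for $g$ in~\eqref{eq:g} now show that $g>0$ and that, for $1\le x\le y$,
\begin{equation}\label{eq:gfacts}
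g(x)\le g(y)\le(y/x)^{b+1}g(x),\qquad Q\Big(\frac1{2x}\Big)\le g(2x)\le Q(0)\le1.
\end{equation}
Hence $I$ is increasing and concave, and $I(1)=0$. It follows that $I(x)\asymp I(y)$ whenever $x,y\ge2$ and $x\asymp y$. We also have
\begin{equation}\label{eq:Ifacts}
x/g(x)\lesssim I(A)\qquad\text{for }A\ge2\text{ and }1\le x\le A.
\end{equation}
For $x\ge2$ this follows from $I(x)\ge(x-1)/g(x)$. For $x<2$ it follows from the case $x=2$ and~\eqref{eq:gfacts}.

Let $\E_a$ denote expectation over one iteration that starts from the parameter $a\ge\ao$. In that iteration, $u=1-\beta$ has distribution $\Beta(b,a)$ and is independent of the function $q(\cdot)$. Write $q=q(u)$. Since $\widetilde U=U(1-uq)$, the parameter increases by
\begin{equation}\label{eq:D}
D=\frac{auq}{1-uq}.
\end{equation}
We have $D\le q\cdot au/(1-u)$ and $\E_a[u/(1-u)]=b/(a-1)$. Therefore, for $0\le\eta<1$,
\begin{equation}\label{eq:Dtail}
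\E_a[D;\,u>\eta]\le Q(\eta)\,\frac{ab}{a-1}\lesssim Q(\eta).
\end{equation}
Stirling's formula gives $1/B(a,b)\asymp a^b$, and $(1-u)^{a-1}\ge1-au$. So the density of $u$ satisfies
\begin{equation}\label{eq:density}
f_a(u)=\frac{u^{b-1}(1-u)^{a-1}}{B(a,b)}\asymp a^bu^{b-1}\qquad\text{for }0<u\le\frac1{2a}.
\end{equation}

\subsection{From one selection to many}
The lemmas in this subsection hold for every $\cP$ and every $\ell\ge0$.

\begin{lemma}[\textbf{One-step drift}]\label{lem:drift}
For all $a\ge\ao$, we have $\E_a[D]\asymp\E_a[\min\{D,1\}]\asymp g(a)$.
\end{lemma}
\begin{proof}
If $u\le1/(2a)$, then $auq\le D\le2auq\le1$. By~\eqref{eq:density} and~\eqref{eq:gfacts}, this event contributes to each of the two expectations an amount of order
\[
a^{b+1}\int_0^{1/(2a)}u^bQ(u)\,du\asymp g(2a)\asymp g(a).
\]
By~\eqref{eq:Dtail}, the complementary event contributes at most a constant times $Q(1/(2a))\le g(2a)$.
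\end{proof}

\begin{lemma}[\textbf{Initial progress}]\label{lem:early}
For all $t\ge0$, we have $\Delta_0-\Delta_t\asymp\min\{1,t\,g(1)\}$.
\end{lemma}
\begin{proof}
Let $y_t:=\min\{a^{(t+1)}-\ao,1\}$. For $a\ge\ao$,
\[
\Delta_0-\frac b{a+b}=\Delta_0\,\frac{a-\ao}{a+b}\asymp\min\{a-\ao,1\},
\]
so $\Delta_0-\Delta_t\asymp\E[y_t]$. The increment $y_t-y_{t-1}=\min\{D^{(t)},1-y_{t-1}\}$ is at least $(1-y_{t-1})\min\{D^{(t)},1\}$ and at most $D^{(t)}\one[a^{(t)}<\ao+1]$. By Lemma~\ref{lem:drift} and~\eqref{eq:gfacts}, there are constants $c\in(0,1]$ and $C$ such that
\[
c\,g(1)\,(1-\E[y_{t-1}])\le\E[y_t]-\E[y_{t-1}]\le C g(1).
\]
Since $y_0=0$, this gives $1-e^{-c\,t\,g(1)}\le\E[y_t]\le\min\{1,Ct\,g(1)\}$.
\end{proof}

\begin{lemma}[\textbf{Tails of hitting times}]\label{lem:hit}
Let $A\ge2\ao$.
\begin{enumerate}
\item[(i)] For all real $t\ge0$, we have $\Pr[\tau(A)\le t]\lesssim t/I(A)$.
\item[(ii)] Suppose that $\gamma\in(0,1]$, $L>0$, and a continuous function $h\colon[\ao,A]\to(0,1]$ satisfy
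\begin{equation}\label{eq:trunc}
\E_a[\min\{D,h(a)\}]\ge\gamma g(a)\quad\text{and}\quad h(a)\le Lg(a)\qquad\text{for all }a\in[\ao,A].
\end{equation}
Then $\Pr[\tau(A)>t]\le\exp\big((2^{b+1}I(A)-\gamma t/2)/L\big)$ for all integers $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may take $t$ to be an integer. By concavity and Lemma~\ref{lem:drift},
\[
\E_a[I(a+D)-I(a)]\le\E_a[D]/g(a)\lesssim1.
\]
So $\E[I(a^{(t+1)})-I(\ao)]\lesssim t$, and Markov's inequality gives $\Pr[\tau(A)\le t]\lesssim t/(I(A)-I(\ao))$. The denominator is of order $I(A)$, because
\[
I(A)-I(\ao)\ge\ao/g(2\ao)\gtrsim\ao/g(1)\ge I(\ao).
\]

(ii) When $a^{(s)}<A$, put $\xi_s:=\min\{D^{(s)},h(a^{(s)})\}/g(a^{(s)})\in[0,L]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-\xi_s/L}$ given the past is at most $e^{-\gamma/(2L)}$. By induction on $t$,
\[
\E\Big[\exp\Big(-\frac1L\sum_{s\le t}\xi_s\Big);\ \tau(A)>t\Big]\le e^{-\gamma t/(2L)}.
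\]
As $h\le1$ and $g(a+1)\le2^{b+1}g(a)$, we have $\xi_s\le2^{b+1}\big(I(a^{(s+1)})-I(a^{(s)})\big)$. On the event $\tau(A)>t$ we have $a^{(t+1)}<A$, and hence $\sum_{s\le t}\xi_s\le2^{b+1}I(A)$. The claim follows.
\end{proof}

\begin{lemma}[\textbf{From hitting times to residual bias}]\label{lem:T}
Let $0<\eps\le\Delta_0/4$. Then $T(\eps)\gtrsim I(1/\eps)$. If~\eqref{eq:trunc} holds with $A=A_{\eps/2}$, then $T(\eps)\lesssim\big(I(1/\eps)+L\ln(1/\eps)\big)/\gamma$.
\end{lemma}
\begin{proof}
Each of $A_{2\eps}$, $A_\eps$, and $A_{\eps/2}$ is at least $2\ao$ and is of order $1/\eps$. So the value of $I$ at each of them is of order $I(1/\eps)$, and $I(1/\eps)\ge1$. Since $\Delta_t=\E[b/(a^{(t+1)}+b)]$,
\[
2\eps\Pr[\tau(A_{2\eps})>t]\le\Delta_t\le\eps/2+\Pr[\tau(A_{\eps/2})>t].
\]
If $\Delta_t\le\eps$, the left inequality gives $\Pr[\tau(A_{2\eps})\le t]\ge1/2$, and then $t\gtrsim I(1/\eps)$ by Lemma~\ref{lem:hit}(i). By Lemma~\ref{lem:hit}(ii), the right side is at most $\eps$ once $\gamma t/2\ge2^{b+1}I(A_{\eps/2})+L\ln(2/\eps)$.
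\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}

\begin{lemma}[\textbf{Distribution-free lower bound on the share}]\label{lem:share}
If $\ell\ge1$, then $Q(u)\ge r/2$ for all $u\in[0,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rule} (assuming Lemma~\ref{lem:share})]
(a) Let $\phi(a):=b/(a+b)=\E_a[u]$, so that $\Delta_t=\E[\phi(a^{(t+1)})]$. By~\eqref{eq:D},
\begin{equation}\label{eq:phi}
\phi(a)-\phi(a+D)=\frac{ab\,uq}{(a+b)(a+b-buq)}\ge\phi(a)\,(1-\phi(a))\,uq.
\end{equation}
Lemma~\ref{lem:share} gives $\E_a[uq]=\E_a[uQ(u)]\ge\phi(a)\,r/2$. Also $1-\phi(a)\ge1-\Delta_0$. Averaging over $a=a^{(t+1)}$ and applying Jensen's inequality, we get
\[
\Delta_t-\Delta_{t+1}\ge\tfrac r2(1-\Delta_0)\Delta_t^2\ge\tfrac r2(1-\Delta_0)\Delta_t\Delta_{t+1}.
\]
Thus $1/\Delta_t$ grows by at least $\frac r2(1-\Delta_0)$ in each iteration, which proves (a).

(b) We claim that for every $A\ge2\ao$ there is a distribution with a density on $(0,1)$ for which $g(A)\le2r$. Give candidate $i$ the utility $V_i^m$, where the $V_i$ are independent and uniform on $(0,1)$ and $m>0$. Both limits below pass to expectations by bounded convergence.

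\emph{Case A ($r=\rho$).} Let $m\to\infty$, so that $Z_2/Z_1\to0$ almost surely. Since $\ell<k$, Fact~\ref{fact:shortlist} shows that the best candidate is shortlisted when $u=0$. Hence $q(0)\to\one_{\cE_1}$, and $g(A)\le Q(0)\to\rho$.

\emph{Case B ($r=\ell/k$).} Let $m\to0$, so that all utilities tend to $1$ almost surely. For fixed $u>0$, every $Y$-candidate eventually has a larger observed utility than every $X$-candidate. Then $J(u)=\max\{0,k-n_Y\}\le\ell$, so exactly $\ell$ $X$-candidates are shortlisted. Hence $q(u)\to\ell/k$, and $g(A)\to\ell/k$.

This proves the claim. For such a distribution, $I(A)\gtrsim A/r$ by~\eqref{eq:Ifacts}. Lemma~\ref{lem:hit}(i) then gives $\Pr[\tau(A)\le t]\le Crt/A$, where $C$ depends only on $\ao$ and $b$. Choose $A=2\ao+2Crt$. With probability at least $1/2$ we have $a^{(t+1)}<A$, so $\Delta_t\ge\phi(A)/2\gtrsim1/(1+rt)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:share}}
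\begin{proof}
Suppose that $H\ge1$. By Fact~\ref{fact:shortlist}, the shortlist contains the best $\min\{\ell,H\}$ of the $H$ $X$-candidates in the true top $k$. They carry at least a fraction $\min\{1,\ell/H\}\ge\ell/(\ell+H-1)$ of the utility of those $H$ candidates. Since $U\le W$,
\[
q(u)\ge\sum_{i\le k:\ \cE_i\text{ occurs}}\frac{Z_i}{W}\cdot\frac{\ell}{\ell+H-1}.
\]
This also holds if $H=0$, when the sum is empty. For $i\le k$ we have $\E[H-1\mid\cE_i]=(k-1)\frac{n_X-1}{n-1}\le k\rho$. The labels are independent of the $Z_i$, so Jensen's inequality gives
\[
Q(u)\ge\sum_{i\le k}\E\Big[\frac{Z_i}W\Big]\cdot\rho\cdot\frac{\ell}{\ell+k\rho}=\frac1{1/\rho+k/\ell}\ge\frac r2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}
In this subsection $\cP$ is $\alpha$-regular and $\lambda:=\ell/k$. We use two estimates of the share, whose proofs follow that of the theorem.

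\begin{lemma}[\textbf{Lower bound on the share}]\label{lem:Qlow}
There is a $c_0\in(0,1/2]$, depending only on $\alpha$ and $\kappa$, such that $Q(u)\gtrsim\rho$ for all $u\le c_0w$.
\end{lemma}

\begin{lemma}[\textbf{Upper bound on the share}]\label{lem:Qup}
For all $u\le1/2$, we have $Q(u)\lesssim\lambda+\rho\exp\big(-(u/w)^\alpha/(4\kappa)\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regular} (assuming Lemmas~\ref{lem:Qlow} and~\ref{lem:Qup})]
\emph{Step 1: the drift.}
Let $X_1,\dots,X_\ell$ be the latent utilities of $\ell$ fixed $X$-candidates, and put $q':=(X_1+\dots+X_\ell)/k$. The shortlist contains the best $\ell$ $X$-candidates, and $U\le k$. So for every $u$,
\begin{equation}\label{eq:qprime}
q'\le\min\{q(u),\lambda\}\qquad\text{and}\qquad\E[q']\ge\frac\lambda2\Pr_{X\sim\cP}[X>1/2]\gtrsim\lambda.
\end{equation}
Thus $g(x)\gtrsim\lambda$. Integrating Lemma~\ref{lem:Qlow} over $u\le\min\{1/x,c_0w\}$ in~\eqref{eq:g} gives $g(x)\gtrsim\rho\min\{1,wx\}^{b+1}$. In the other direction, Lemma~\ref{lem:Qup} gives
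\[
g(x)\le g(2x)\lesssim\lambda+\rho\min\Big\{1,\ x^{b+1}\int_0^\infty u^be^{-(u/w)^\alpha/(4\kappa)}\,du\Big\},
\]
and the integral is a constant multiple of $w^{b+1}$. Therefore
\begin{equation}\label{eq:gregular}
g(x)\asymp\lambda+\rho\min\{1,wx\}^{b+1}\qquad\text{for all }x\ge1.
\end{equation}
Now~\eqref{eq:early} follows from Lemma~\ref{lem:early}, and the lower bound in~\eqref{eq:time} follows from Lemma~\ref{lem:T}.

\emph{Step 2: small updates carry the drift.}
Put $y(a):=\min\{1,wa\}$ and $h(a):=\max\{\lambda,y(a)\}$. If $u\le1/(2a)$, then $\min\{D,h(a)\}\ge auq'$ by~\eqref{eq:qprime}. With~\eqref{eq:density}, this gives $\E_a[\min\{D,h(a)\}]\gtrsim\lambda$. If $u\le u_0:=\min\{1/(2a),c_0w\}$, then $auq\le y(a)$, so $\min\{D,h(a)\}\ge auq$. With~\eqref{eq:density} and Lemma~\ref{lem:Qlow}, this gives
\[
\E_a[\min\{D,h(a)\}]\gtrsim\rho\,(au_0)^{b+1}\gtrsim\rho\,y(a)^{b+1}.
\]
By~\eqref{eq:gregular}, the first condition in~\eqref{eq:trunc} holds with $\gamma\gtrsim1$.

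\emph{Step 3: the value of $L$.}
Let $A:=A_{\eps/2}$ and $a\in[\ao,A]$. By~\eqref{eq:Ifacts} and~\eqref{eq:gregular}, $I(A)/A\gtrsim1/(\lambda+\rho)\ge1/2$. Also $g(a)\gtrsim(\lambda+\rho)\,y(a)^{b+1}$ and $y(a)\ge w$. Using~\eqref{eq:Ifacts} once more for the middle bound, we obtain
\[
\frac{\lambda}{g(a)}\lesssim1\lesssim\frac{I(A)}A,\qquad
\frac{y(a)}{g(a)}\le\frac{wa}{g(a)}\lesssim w\,I(A),\qquad
\frac{y(a)}{g(a)}\lesssim\frac{w^{-b}}{\lambda+\rho}\lesssim\frac{w^{-b}}{A}\,I(A).
\]
For every $w>0$ we have $\min\{w,w^{-b}/A\}\le A^{-1/(b+1)}$. So the second condition in~\eqref{eq:trunc} holds with $L\lesssim A^{-1/(b+1)}I(A)$. Since $A\asymp1/\eps$, it follows that $L\ln(1/\eps)\lesssim I(1/\eps)$. Lemma~\ref{lem:T} now gives the upper bound in~\eqref{eq:time}.

Finally, if $\ell=0$, the integrand in~\eqref{eq:time} is of order $\rho^{-1}\big(1+(wx)^{-(b+1)}\big)$. Integrating it from $1$ to $1/\eps\ge4$ proves the last assertion.
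\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:Qlow}}
\begin{proof}
Define $c_0$ by $\kappa(2c_0)^\alpha=1/4$. Let $z:=c_0(k/n)^{1/\alpha}$ and $u\le c_0w$; both are at most $1/2$. Fix an $X$-candidate, and condition on its latent utility being greater than $1-z$. Another $X$-candidate can be ranked above it only with a latent utility greater than $1-z$. A $Y$-candidate can be ranked above it only with a latent utility greater than $(1-u)(1-z)\ge1-u-z$. By~\eqref{eq:regular}, the expected number of candidates ranked above it is at most
\[
\kappa n_Xz^\alpha+\kappa n_Y(u+z)^\alpha\le\kappa2^\alpha(nz^\alpha+n_Yu^\alpha)\le2\kappa(2c_0)^\alpha k=k/2.
\]
By Markov's inequality, with conditional probability at least $1/2$ it has one of the $k$ largest observed utilities. It is then shortlisted, by Fact~\ref{fact:shortlist}, and it contributes at least $1/2$ to $U_X$. Summing over the $X$-candidates and using $U\le k$, we get
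\[
Q(u)\ge\frac{\E[U_X]}k\ge\frac{n_X}k\cdot\frac{z^\alpha}\kappa\cdot\frac14=\frac{c_0^\alpha}{4\kappa}\,\rho.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:Qup}}
\begin{proof}
If $\ell>k/2$, then $Q(u)\le1\le2\lambda$. So assume that $\ell\le k/2$. The $k-\ell$ candidates of largest latent utility can be extended to a feasible shortlist. Hence
\[
U\ge\widetilde U\ge(1-u)(Z_1+\dots+Z_{k-\ell})\ge W/4.
\]
Let $N$ be the number of $Y$-candidates with latent utility greater than $1-u$. If $N\ge k$, then $J(u)=0$, and in any case $J(u)\le H$. With $R:=Z_1/W\le1$, Fact~\ref{fact:shortlist} gives
\begin{equation}\label{eq:qup}
q(u)\le4R\,\big(\ell+H\,\one[N<k]\big).
\end{equation}

We first bound $R$. Each utility exceeds $1/2$ with probability at least $p_0:=2^{-\alpha}/\kappa$. By the Chernoff bound, at least $p_0n/2$ utilities do so, except with probability at most $e^{-p_0n/8}$. When they do, $W\ge p_0k/4$. Therefore
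\begin{equation}\label{eq:R}
\E[R^2]\le16/(p_0k)^2+e^{-p_0k/8}\lesssim k^{-2}.
\end{equation}

Next we bound $\Pr[N<k\mid\cE_i]$. Start from a uniformly random labeling of the ranks. If rank $i$ has label $Y$, exchange its label with that of a uniformly random rank labeled $X$. By symmetry, the result is a uniform labeling conditioned on $\cE_i$, and it is independent of the values $Z_1,\dots,Z_n$. The exchange lowers $N$ by at most one. Before the exchange, $N$ is binomial with $n_Y$ trials and success probability $p\ge u^\alpha/\kappa$. Using $1-e^{-1/k}\ge1/(2k)$, we get
\[
\Pr[N<k\mid\cE_i]\le\Pr[N\le k]\le e\cdot\E[e^{-N/k}]\le\exp\Big(1-\frac{n_Yp}{2k}\Big)\lesssim\exp\Big(-\frac{(u/w)^\alpha}{2\kappa}\Big).
\]
The last step uses $n_Yu^\alpha/k\ge(u/w)^\alpha-1$, which holds both when $w<1$ and when $w=1$.

Since $R$ is independent of $\cE_i$, the Cauchy--Schwarz inequality and~\eqref{eq:R} give
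\[
\E[RH;\,N<k]=\rho\sum_{i\le k}\E\big[R\,\one[N<k]\bigm|\cE_i\big]\lesssim\rho\exp\Big(-\frac{(u/w)^\alpha}{4\kappa}\Big).
\]
Also $\ell\,\E[R]\lesssim\lambda$ by~\eqref{eq:R}. Taking expectations in~\eqref{eq:qup} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}
\begin{proof}
By~\eqref{eq:g} and~\eqref{eq:gregular}, $\theta=(b+1)/g(1)\asymp\rho^{-1}w^{-(b+1)}$. Since $w\to0$, Lemma~\ref{lem:Qup} shows that
\begin{equation}\label{eq:negligible}
\theta\,Q(\eta)\to0\qquad\text{for every fixed }\eta\in(0,1/2].
\end{equation}
Fix $A>\ao$, and let $\xi:=\Psi(a+D)-\Psi(a)$ be the increase of $\Psi$ in one iteration.

\emph{Step 1: one iteration.} We claim that
\begin{equation}\label{eq:zeta}
\zeta:=\sup_{a\in[\ao,A]}\max\big\{|\theta\,\E_a[\xi]-1|,\ \theta\,\E_a[\xi^2]\big\}\to0.
\end{equation}
Fix $\eta\in(0,1/2]$. In this step, the constants in $O(\cdot)$ depend only on $\ao$, $b$, and $A$, and all estimates are uniform in $a\in[\ao,A]$. The function $\Psi$ is increasing and concave, so $0\le\xi\le\min\{s^\star,\Psi'(\ao)D\}$. By~\eqref{eq:Dtail} and~\eqref{eq:negligible}, $\theta\,\E_a[\xi+\xi^2;\,u>\eta]\to0$.

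For $u\le\eta$, equation~\eqref{eq:D} gives $D=(1+O(\eta))\,auq=O(\eta)$ and $a+D\le2A$. Since $\Psi'(a)=B(a,b)/a$ is smooth and positive,
\[
\xi=(1+O(\eta))\,B(a,b)\,uq=O(\eta)\qquad\text{and}\qquad f_a(u)=(1+O(\eta))\,\frac{u^{b-1}}{B(a,b)}.
\]
By~\eqref{eq:negligible}, $\theta\int_0^\eta u^bQ(u)\,du\to1$. Hence $\theta\,\E_a[\xi;\,u\le\eta]=1+O(\eta)+o(1)$ and $\theta\,\E_a[\xi^2;\,u\le\eta]=O(\eta)$. This shows that $\limsup\zeta=O(\eta)$, and~\eqref{eq:zeta} follows because $\eta$ is arbitrary.

\emph{Step 2: the hitting time.} Let $\tau:=\tau(A)$, and let $\xi_t$ be the increase of $\Psi$ in iteration $t$. The event $\{\tau\ge t\}=\{a^{(t)}<A\}$ is determined before iteration $t$. Therefore
\[
(1-\zeta)\,\frac{\E[\tau]}\theta\le\E\Big[\sum_{t\le\tau}\xi_t\Big]\le s^\star
\qquad\text{and}\qquad
\E\Big[\sum_{t\le\tau}\xi_t^2\Big]\le\zeta\,\frac{\E[\tau]}\theta\to0.
\]
The second bound implies that $\xi_\tau\to0$ in $L^2$. By orthogonality of martingale increments, it also implies that $\sum_{t\le\tau}(\xi_t-\E_{a^{(t)}}[\xi])\to0$ in $L^2$. Now $\sum_{t\le\tau}\xi_t$ lies between $\Psi(A)$ and $\Psi(A)+\xi_\tau$, while $\sum_{t\le\tau}\E_{a^{(t)}}[\xi]$ lies between $(1-\zeta)\tau/\theta$ and $(1+\zeta)\tau/\theta$. Hence $\tau(A)/\theta\to\Psi(A)$ in probability.

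\emph{Step 3: the curve.} We have $a^{(\lfloor s\theta\rfloor+1)}\ge A$ exactly when $\tau(A)\le s\theta$. The probability of this event tends to $1$ if $\Psi(A)<s$, and to $0$ if $\Psi(A)>s$. So $a^{(\lfloor s\theta\rfloor+1)}$ tends in probability to $\Psi^{-1}(s)$ if $s<s^\star$, and to infinity if $s\ge s^\star$. Bounded convergence gives the limit of $\Delta_{\lfloor s\theta\rfloor}$. This limit is strictly decreasing on $(0,s^\star)$ and equals $\eps$ at $s=\Psi(A_\eps)$. Since $\Delta_t$ is nonincreasing, $T(\eps)/\theta\to\Psi(A_\eps)$.

For uniform utilities and $k=1$, let $X_{\max}$ be the largest latent utility of an $X$-candidate. Then $Q(u)=\E[((1-u)X_{\max})^{n_Y}]=\rho(1-u)^{n_Y}$. So $1/\theta=\rho\,B(b+1,n_Y+1)\sim\rho\,\Gamma(b+1)\,n_Y^{-(b+1)}$.
\end{proof}

\section{Proofs of generalizations of theoretical results}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
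By Lemma~\ref{lem:drift}, condition~\eqref{eq:trunc} holds for every $A$ with $h\equiv1$, $\gamma\gtrsim1$, and $L=1/g(1)$. Lemma~\ref{lem:T} then gives both bounds on $T(\eps)$. Summing the tail bound of Lemma~\ref{lem:hit}(ii) gives $\E[\tau(A_\eps)]\lesssim I(A_\eps)+1/g(1)$, which is at most a constant times $I(1/\eps)$ by~\eqref{eq:Ifacts}. By Lemma~\ref{lem:hit}(i), there is a constant $c>0$ such that $\tau(A_\eps)>cI(A_\eps)$ with probability at least $1/2$. This gives the matching lower bound.

Now fix the instance. By Lemma~\ref{lem:hit}(ii), $\Pr[a^{(t+1)}<A]$ decays exponentially in $t$ for each fixed $A$. Together with~\eqref{eq:Dtail} for $\eta=0$, this shows that $\limsup_t\E[D^{(t)}]\le b\,Q(0)$. So $\limsup_t\E[a^{(t+1)}]/t\le b\,Q(0)$. Jensen's inequality gives $\Delta_t\ge b/(\E[a^{(t+1)}]+b)$, and hence $\liminf_tt\Delta_t\ge1/Q(0)$.

For the other direction, observe that $\E_a[uQ(u)]=\phi(a)\,\E[Q(u')]$, where $u'\sim\Beta(b+1,a)$. As $a\to\infty$, $u'$ tends to $0$ in probability, so $\E[Q(u')]\to Q(0)$ by Fact~\ref{fact:shortlist}. Fix $0<c<Q(0)$. By~\eqref{eq:phi}, there is an $A$ such that $\E_a[\phi(a)-\phi(a+D)]\ge c\,\phi(a)^2$ for all $a\ge A$. Therefore
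\[
\Delta_t-\Delta_{t+1}\ge c\,\big(\Delta_t^2-\Pr[a^{(t+1)}<A]\big)=(c-o(1))\,\Delta_t^2,
\]
where the last step uses the lower bound on $\Delta_t$ just proved. Thus $1/\Delta_{t+1}-1/\Delta_t\ge c-o(1)$, and $\limsup_tt\Delta_t\le1/c$. Letting $c\to Q(0)$ proves the limit. If $\ell=0$, then $Q(0)=\rho$ by Fact~\ref{fact:shortlist}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tails}}
\begin{proof}
(a) Put $Z_{n+1}:=0$, and let $M$ be the number of indices $i\le k$ with $Z_i>2Z_{k+1}$. When $u=1/2$, an $X$-candidate of rank at most $M$ has a larger observed utility than every candidate outside the true top $k$, and so is shortlisted. The labels are independent of the $Z_i$, and the $Z_i$ are decreasing. Hence
\[
Q(1/2)\ge\rho\,\E\Big[\frac{Z_1+\dots+Z_M}{W}\Big]\ge\rho\,\frac{\E[M]}k.
\]
Given $Z_{k+1}=z$, the top $k$ utilities are distributed as the order statistics of $k$ independent samples from $\cP$ conditioned to exceed $z$. So $\E[M]/k=\E[\bar F(2Z_{k+1})/\bar F(Z_{k+1})]\ge d$. By~\eqref{eq:gfacts} and Fact~\ref{fact:shortlist}, $2^{-(b+1)}d\rho\le g(x)\le\rho$ for all $x\ge1$. Theorem~\ref{thm:general} now gives (a).

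(b) Fix $\eta\in(0,1)$. The infimum of $\bar F(x/(1-\eta))/\bar F(x)$ over all $x$ with $\bar F(x)>0$ is zero, since otherwise finitely many applications of the resulting inequality would give $d>0$. Let $K$ be larger than $k$ and than the denominator of $\rho$. Choose $x$ for which the ratio is at most $K^{-2}$. Then choose $n$ such that $\rho n$ is an integer and $K\le n\bar F(x)\le2K$. This is possible because the permitted interval for $n$ has length at least $K$.

The probability that some $X$-candidate has latent utility greater than $x/(1-\eta)$ is at most $2/K$. The number of $Y$-candidates with latent utility greater than $x$ is binomial with mean at least $(1-\rho)K$, so the probability that it is less than $k$ tends to $0$ as $K\to\infty$. If neither event occurs, then $q(\eta)=0$. For large $K$ we therefore have $Q(\eta)\le\eta$, and so $g(1)\le\eta^{b+1}+\eta\le2\eta$. By Lemma~\ref{lem:T} and~\eqref{eq:Ifacts}, $T(\eps)\gtrsim1/g(1)\ge1/(2\eta)$. Since $\eta$ is arbitrary, (b) follows.
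\end{proof}

\section{Conclusion}
In the model of~\cite{CHMV}, the speed at which a panel loses its bias is governed by the share of the shortlist's utility that comes from underrepresented candidates. The Rooney Rule keeps the mean share at least of order $\min\{\rho,\ell/k\}$ for every distribution, and this guarantee is optimal. Without the rule, for uniform utilities and fixed $k$ and $\rho$, the panel needs on the order of $n^{b+1}$ selections to make appreciable progress. The advantage of the rule in large pools is thus considerably greater than was known, although for power-law utilities it stays bounded as the pool grows. It remains open whether similar formulas hold when feedback is noisy, so that the bias can also increase, or when candidates belong to several intersecting groups.

\begin{thebibliography}{99}

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

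\bibitem{CHMV} L.~E. Celis, C.~Hays, A.~Mehrotra, and N.~K. Vishnoi. The effect of the Rooney Rule on implicit bias in the long term. In \emph{FAccT}, 2021. Numbering follows arXiv:2010.10992.

\bibitem{CMV} L.~E. Celis, A.~Mehrotra, and N.~K. Vishnoi. Interventions for ranking in the presence of implicit bias. In \emph{FAT*}, 2020. arXiv:2001.08767.

\bibitem{EGGL} V.~Emelianov, N.~Gast, K.~P. Gummadi, and P.~Loiseau. On fair selection in the presence of implicit variance. In \emph{EC}, 2020.

\bibitem{Haj} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem{KR} J.~Kleinberg and M.~Raghavan. Selection problems in the presence of implicit bias. In \emph{ITCS}, pages 33:1--33:17, 2018.

\bibitem{KN} J.~Komiyama and S.~Noda. On statistical discrimination as a failure of social learning: A multi-armed bandit approach. arXiv:2010.01079, 2020.

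\bibitem{Kur} T.~G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{Journal of Applied Probability}, 7(1):49--58, 1970.

\bibitem{LW} P.~K. Lehre and C.~Witt. General drift analysis with tail bounds. arXiv:1307.2559, 2013.

\bibitem{Len} J.~Lengler. Drift analysis. arXiv:1712.00964, 2017.

\bibitem{MPV} A.~Mehrotra, B.~S.~R. Pradelski, and N.~K. Vishnoi. Selection in the presence of implicit bias: The advantage of intersectional constraints. In \emph{FAccT}, 2022. arXiv:2202.01661.

\end{thebibliography}

\end{document}
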